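# The Approximability of the Minimum-Volume Enclosing Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fitting the smallest simplex around a data set is the maximum-likelihood method for learning a simplex, and a standard criterion in spectral unmixing and topic modeling. Although the problem is NP-hard, little is known about how well it can be approximated. In dimension $d$, the best available volume ratio is $O(\sqrt d)^d$, and the known hardness concerns exact solutions. We show that the optimal polynomial-time ratio is $d^{\Theta(d)}$, unless 3SAT has randomized algorithms of running time $2^{O(N^\eta)}$ for every $\eta>0$. We also halve the exponent of the upper bound: a sequence of linear programs followed by one rounding step achieves the ratio $O((d\log d)^{1/4})^d$. Finally, every ratio $C^d$ with $C$ constant is NP-hard, even for $2d$ data points.

**Index Terms**—simplex learning, minimum-volume factorization, maximum likelihood, approximation algorithms, hardness of approximation

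## I. Introduction

Many latent variable models represent each observation as a convex combination of $d+1$ unknown sources. Craig [1] proposed to estimate the sources by the vertices of the smallest simplex containing the data. This criterion identifies the sources even when none is observed in pure form [2]. It is also the maximum-likelihood estimator for the uniform distribution on a simplex [3]. However, computing it is NP-hard [4]. Efficient methods therefore assume a generative model [5] or optimize a surrogate objective [3], [6].

For arbitrary data, the best guarantee that we know follows from Galicer, Merzbacher and Pinasco [7]. Their randomized construction encloses any convex body in a simplex of at most $O(\sqrt d)^d$ times its volume. We know of no earlier result that excludes even the ratio $2^d$. The opposite problem, finding the largest simplex *inside* the convex hull of the data, is much better understood. Its optimal ratio is $2^{\Theta(d)}$, by the algorithm of Nikolov [8] and the hardness result of Di Summa et al. [9]. In this work, we determine the corresponding order of growth for the enclosing simplex and find that it is different.

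The paper makes four contributions:

- A randomized polynomial-time algorithm with ratio $O((d\log d)^{1/4})^d$, for any number of points (Theorem 1);
- A reduction that excludes the ratio $d^{cd}$ for some $c>0$, provided that 3SAT needs time $2^{N^{\Omega(1)}}$ (Theorem 2);
- A second reduction, with at most $2d$ points, that makes every ratio $C^d$ NP-hard and excludes $d^{cd/\log\log d}$ under the assumption above (Theorem 3);
- A geometric explanation of the difference between the two problems (Proposition 5).

### A. Notations

The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. For $M\succ0$, we write $\langle a,b\rangle_M=a^\top M^{-1}b$ and $\|a\|_M^2=\langle a,a\rangle_M$. Thus $\|u\|_M\le1$ if and only if $uu^\top\preceq M$. Hadamard's inequality reads

$$|\det(a_1,\dots,a_d)|\le\sqrt{\det M}\,\prod_j\|a_j\|_M. \tag{1}$$

The unit vector of coordinate $i$ is $\mathbf 1_i$. For a simplex $S\subset\mathbb R^d$, $\mathrm{Vol}(S)$ denotes $d!$ times its volume. The size of a 3SAT instance is $N$.

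## II. Problem Statement

Consider points $X=\{x_1,\dots,x_n\}\subset\mathbb Q^d$, with $d\ge2$, whose convex hull $K$ has nonempty interior. Define

$$V(X)=\inf\{\mathrm{Vol}(S): S\supseteq K\text{ is a simplex}\}.$$

An algorithm has ratio $\alpha^d$ if it returns a number in $[V(X),\alpha^dV(X)]$. Our lower bounds apply to this task, and our algorithm also returns the simplex. Running times are measured in the bit length of $X$.

The uniform distribution on $S\supseteq K$ has average log-likelihood $\log d!-\log\mathrm{Vol}(S)$. The ratio $\alpha^d$ therefore corresponds to a loss of $d\log\alpha$ per sample.

### A. Barycentric Formulation

Suppose that affine functions $f_1,\dots,f_d$ have independent gradients, and that $f_j\ge0$ and $\sum_jf_j\le1$ on $K$. These inequalities define a simplex $S\supseteq K$, and a change of variables gives

$$\mathrm{Vol}(S)=|\det(\nabla f_1,\dots,\nabla f_d)|^{-1}. \tag{2}$$

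Conversely, the barycentric coordinates $\lambda_j(x)=w_j+a_j\cdot x$, $0\le j\le d$, of any enclosing simplex are nonnegative on $K$ and sum to one. Let $\Lambda$ have the rows $(w_j,a_j)$. These rows sum to $(1,0)$, so

$$\mathrm{Vol}(S)^{-1}=|\det(a_1,\dots,a_d)|=|\det\Lambda|. \tag{3}$$

**Lemma 1.** *If $K$ contains a ball of radius $r$, then $V(X)\ge(rd)^d$.*

*Proof.* Center the ball at the origin. Nonnegativity gives $|a_j|\le w_j/r$, and $\sum_jw_j=1$. Apply (3), Hadamard's inequality and the AM–GM inequality. ∎

### B. Deficiency of Volume Comparison

The guarantee from [7] compares the output with the volume of $K$. No such comparison can improve its order. If $X=\{\pm\mathbf 1_i\}$, then $d!$ times the volume of $K$ is $2^d$, whereas Lemma 1 gives $V(X)\ge d^{d/2}$. A better algorithm must therefore compete with the optimal simplex directly.

## III. Fractional Simplices

We relax a simplex to a weighted family of valid inequalities. A *certificate* is a finite family of affine functions $f_k$, with gradients $u_k$ and weights $c_k>0$, such that

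$$f_k\ge0\ \text{ and }\ \sum_kc_kf_k\le2\ \text{ on }K, \tag{4}$$

$$M:=\sum_kc_ku_ku_k^\top\succ0\ \text{ and }\ \|u_k\|_M\le1\text{ for all }k. \tag{5}$$

### A. Balancing

The following form of Khachiyan's procedure [10] will be used twice.

**Lemma 2.** *Let $A_1,\dots,A_n\succeq0$ be rational $m\times m$ matrices with a positive definite sum. In polynomial time, one can find a probability vector $\mu$ such that $A=\sum_i\mu_iA_i\succ0$ and $\operatorname{tr}(A^{-1}A_i)\le2m$ for all $i$.*

*Proof.* Start from the uniform vector. While some $i$ violates the bound, replace $\mu$ by $(1-\tau)\mu+\tau\mathbf 1_i$, where $\tau=1/(4m)$. This multiplies $\det A$ by at least

$$(1-\tau)^m\bigl(1+\tau\operatorname{tr}(A^{-1}A_i)\bigr)\ge\tfrac34\cdot\tfrac32=\tfrac98.$$

Since $A$ never exceeds $n$ times its initial value, there are $O(m\log n)$ steps. ∎

### B. Rounding

We select $d$ inequalities by volume sampling [11] and close the simplex with one more facet. Random selection is also the rounding principle in [7] and [8]. Here the main issue is the cost of the last facet.

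**Proposition 1.** *Every certificate satisfies $V(X)\le44^d/\sqrt{\det M}$. Given a rational certificate, an enclosing simplex with $\mathrm{Vol}(S)\le2\cdot44^d/\sqrt{\det M}$ can be found in expected polynomial time.*

*Proof.* For a tuple $\mathbf k=(k_1,\dots,k_d)$, let $U_{\mathbf k}=(u_{k_1},\dots,u_{k_d})$. Sample $\mathbf k$ with probability

$$\frac{(\det U_{\mathbf k})^2\prod_jc_{k_j}}{d!\det M}. \tag{6}$$

This can be done one index at a time. After $j$ choices, select $k$ with probability $c_k\Delta_k^2/(d-j)$, where $\Delta_k$ is the $\|\cdot\|_M$-distance from $u_k$ to the span of the chosen vectors. These probabilities sum to one by the definition of $M$, and their product is (6).

The selected gradients are independent, so none of the selected functions vanishes on all of $X$. Apply Lemma 2 to $A_i=\operatorname{diag}(f_{k_1}(x_i),\dots,f_{k_d}(x_i))$. The point $\bar x=\sum_i\mu_ix_i$ then satisfies $\sum_jf_{k_j}/f_{k_j}(\bar x)\le2d$ on $K$. By (2), we obtain an enclosing simplex with

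$$\mathrm{Vol}(S)=\frac{(2d)^d\prod_jf_{k_j}(\bar x)}{|\det U_{\mathbf k}|}.$$

The set $(\bar x+K)/2$ occupies a fraction $2^{-d}$ of $K$. On this set, every $f_k$ is at least $f_k(\bar x)/2$. Hence, for $x$ uniform in $K$,

$$\prod_jf_{k_j}(\bar x)\le4^d\,\mathbb E_x\prod_jf_{k_j}(x).$$

Moreover, $|\det U_{\mathbf k}|\le\sqrt{\det M}$ by (1) and (5). Averaging over (6) and using (4) gives

$$\mathbb E\,\mathrm{Vol}(S)\le\frac{(8d)^d}{d!\sqrt{\det M}}\,\mathbb E_x\Bigl(\sum_kc_kf_k(x)\Bigr)^d\le\frac{(16e)^d}{\sqrt{\det M}}.$$

Since $16e<44$, the first claim follows. By Markov's inequality, each trial meets the second bound with probability at least $1/2$. The bound can be checked exactly, so we repeat until it holds. ∎

## IV. Sequential Construction of a Certificate

It remains to find a certificate with a large determinant. We start from a simple one and improve it for as long as a certain linear program finds useful inequalities.

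### A. The Initial Certificate

Apply Lemma 2 to the matrices $(1,x_i)(1,x_i)^\top$. By Carathéodory's theorem, implemented with Gaussian elimination, we can preserve $A$ while reducing the support $J$ of $\mu$ to size at most $(d+1)(d+2)/2\le d^3$.

Translate the data so that $\sum_i\mu_ix_i=0$, and let $W=\sum_i\mu_ix_ix_i^\top$. Then $x_i^\top W^{-1}x_i\le2d+1\le3d$ for every $i$. An $LDL^\top$ factorization and scaling by powers of two give rational coordinates in which $I\preceq W\preceq4I$. These changes preserve ratios of volumes. With $z_i=W^{-1}x_i$, we now have

$$|x_i|^2\le12d,\qquad|z_i|^2\le3d. \tag{7}$$

Every affine function satisfies

$$f(0)=\sum_{i\in J}\mu_if(x_i),\qquad\nabla f=\sum_{i\in J}\mu_if(x_i)z_i. \tag{8}$$

Let $h\in[d,2d)$ be a power of two. Take $d$ columns of a Hadamard matrix of order $h$ and multiply them by independent random signs. The resulting rows $\xi_1,\dots,\xi_h$ satisfy $\sum_l\xi_l\xi_l^\top=hI$, and each is a uniform sign vector.

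Choose an integer $\rho=O(\sqrt{d\log n})$ with $\rho^2\ge24d\ln(8dn)$. By (7), Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|\xi_l\cdot x_i|\le\rho$ for all $l$ and $i$. Resample until this holds.

The *base functions* are $(\rho\pm\xi_l\cdot x)/(h\rho)$, each with weight $1/2$. They are nonnegative on $K$, their weighted sum is one, and their matrix is $M_0=I/(h\rho^2)$. Their gradients have squared $M_0$-norm $d/h\le1$, so they form a certificate. For every $M\succeq M_0$, (7) gives

$$\|z_i\|_M\le R:=\sqrt6\,d\rho. \tag{9}$$

### B. Constructing Valid Inequalities

To improve $M$, we would like nonnegative affine functions that sum to at most one and whose gradients have large total norm. Maximizing this norm is a non-convex problem. We linearize it by assigning each function to one of finitely many directions.

The directions come from the data, as in the sparse recovery programs of [12], and are averaged as in Maurey's empirical method [13]. Fix an integer $t\ge1$. For $T=(i_1,\dots,i_t)\in J^t$, define

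$$g_T=\tfrac1t(z_{i_1}+\dots+z_{i_t}).$$

Let $\gamma_T$ be the power of two in $[\|g_T\|_M,2\|g_T\|_M)$, with $\gamma_T=0$ if $g_T=0$. The following program has one affine function $F_T$ as a variable for each $g_T\ne0$:

$$\begin{aligned}v(M)=\max\ &\sum_T\langle\nabla F_T,g_T\rangle_M/\gamma_T\\ \text{s.t. }&F_T(x_i)\ge0\quad\text{for all }T,i,\\ &\sum_TF_T(x_i)\le1\quad\text{for all }i.\end{aligned} \tag{LP}$$

A small optimal value proves that no simplex is much better than the current certificate.

**Proposition 2.** *If $M\succeq M_0$ and $v(M)\le8d$, then*

$$\frac1{\sqrt{\det M}}\le\alpha^d\,V(X),\qquad\text{where }\alpha=16+4\,(6\rho^2/t)^{1/4}.$$

*Proof.* Take any enclosing simplex $S$, with barycentric coordinates $\lambda_j=w_j+a_j\cdot x$, and put $s=\sum_{j=0}^d\|a_j\|_M$. Since $a_j\ne0$, (8) implies $w_j>0$. It also shows that $i\mapsto\mu_i\lambda_j(x_i)/w_j$ is a probability distribution on $J$ under which $z_i$ has mean $a_j/w_j$.

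Let $P_j$ be the law of $t$ independent samples from this distribution. By (9),

$$\mathbb E_{P_j}g_T=\frac{a_j}{w_j},\qquad\mathbb E_{P_j}\|g_T\|_M^2\le\frac{\|a_j\|_M^2}{w_j^2}+\frac{R^2}t.$$

Thus $\beta_j=\mathbb E_{P_j}\gamma_T$ is positive, and $w_j\beta_j\le2(\|a_j\|_M+w_jR/\sqrt t)$. Define

$$F_T=\sum_j\frac{P_j(T)\gamma_T}{\beta_j}\,\lambda_j.$$

These functions are nonnegative on $K$ and sum to $\sum_j\lambda_j=1$, so they are feasible. Their objective value and the Cauchy–Schwarz inequality give

$$8d\ge v(M)\ge\sum_j\frac{\|a_j\|_M^2}{w_j\beta_j}\ge\frac{s^2}{2(s+R/\sqrt t)}.$$

It follows that $s\le16d+4(dR/\sqrt t)^{1/2}=\alpha d$. By (1), (3) and the AM–GM inequality,

$$\mathrm{Vol}(S)^{-1}\le\sqrt{\det M}\,(s/d)^d\le\alpha^d\sqrt{\det M}.\qquad∎$$

### C. The Algorithm

> **Algorithm 1: Sequential fitting of an enclosing simplex**
>
> **Input:** points $X$ and an integer $t\ge1$.
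>
> 1. Normalize $X$ and form the base certificate. Set $\tau=1/(8d)$.
> 2. Find an optimal vertex $(F_T)$ of (LP) for the current $M$. If $v(M)\le8d$, go to step 5.
> 3. For each $T$ with $\nabla F_T\ne0$, let $b_T$ be the power of two in $[\|\nabla F_T\|_M,2\|\nabla F_T\|_M)$. Add the function $F_T/b_T$ with weight $\tau b_T$.
> 4. Multiply every function other than the base functions by $1-\tau$, keeping its weight. Recompute $M$ and return to step 2.
> 5. Round by Proposition 1 and return the simplex in the original coordinates.

**Lemma 3.** *Steps 3–4 preserve (4), (5) and $M\succeq M_0$. They multiply $\det M$ by at least $9/8$.*

*Proof.* The weighted sum of the non-base functions stays at most one, since $(1-\tau)(1+\tau)\le1$. This proves (4).

Let $\Gamma=\sum_T\nabla F_T\nabla F_T^\top/b_T$. The new matrix is

$$M^+=M_0+(1-\tau)^2(M-M_0+\tau\Gamma).$$

Hence $M^+\succeq M_0$ and $M^+\succeq(1-\tau)^2(M+\tau\Gamma)$. The first inequality proves (5) for the base functions. Every other gradient has the form $(1-\tau)u$ with $uu^\top\preceq M$, so the second inequality proves (5) for it.

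Finally,

$$\operatorname{tr}(M^{-1}\Gamma)\ge\tfrac12\sum_T\|\nabla F_T\|_M\ge\tfrac12v(M)>4d.$$

Therefore $\det M^+/\det M\ge(1-\tau)^{2d}(1+4d\tau)\ge9/8$. ∎

We can now state the upper bound.

**Theorem 1.** *Algorithm 1 runs in expected time polynomial in $d^t$ and the input length. It always returns a simplex $S\supseteq K$ with*

$$\mathrm{Vol}(S)\le\Bigl[C\Bigl(1+\frac{d\log n}t\Bigr)^{1/4}\Bigr]^dV(X),$$

*where $C$ is an absolute constant. For $t=\lceil\log n/\log d\rceil$, the expected time is polynomial and the ratio is $O((d\log d)^{1/4})^d$.*

*Proof.* At termination, Propositions 1 and 2 give the ratio $2(44\alpha)^d$, which has the stated form.

To bound the number of iterations, note that (4), (7) and (8) imply

$$\sum_kc_k|u_k|\le\sqrt{3d}\sum_kc_kf_k(0)\le2\sqrt{3d}.$$

Let $\sigma$ be the largest eigenvalue of $M$. By (5), $|u_k|\le\sqrt\sigma$, so $\sigma\le\operatorname{tr}M\le2\sqrt{3d\sigma}$. Thus $M_0\preceq M\preceq12dI$ throughout, and Lemma 3 allows only $O(d\log(d\rho))$ iterations.

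Each program has at most $(d+1)d^{3t}$ variables. Its feasible set is a polytope that does not depend on $M$, so the bit lengths of its vertices have one polynomial bound for the entire run. The added weights are powers of two times $\tau$, and their exponents are polynomially bounded because $M_0\preceq M\preceq12dI$. All numbers therefore keep polynomial length.

For the stated choice of $t$, we have $d^t\le nd$ and $(\log n)/t\le\log d$. ∎

## V. Hardness of Approximation

Proof systems have been used to show that quadratic maximization and the width of a point set are hard to approximate [14], [15]. In such a reduction, a satisfiable instance needs to be thin in only one direction. To change the volume by a factor $\alpha^d$, we need thinness in essentially all directions. We obtain it by arranging that the honest proofs partition the coordinates. This idea comes from the work of Feige and Kilian on the chromatic number [16].

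Both reductions use the fact that, for every $m$, some $H\in\{\pm1\}^{m\times m}$ satisfies

$$|\det H|\ge(m/e)^{m/2}. \tag{10}$$

Indeed, a random sign matrix has $\mathbb E(\det H)^2=m!$.

### A. A Polynomial Gap per Dimension

A *projection game* consists of a distribution on the edges $E$ of a bipartite multigraph and a map $\pi_e:\{0,1\}^\ell\to\{0,1\}^\ell$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint $v(e)$. The *value* is the largest probability of satisfying a random edge.

We use the two-query PCP theorem with polynomially small error and large alphabet, as proved by Dinur and Meir [17].

> There are constants $\kappa,B>0$ with the following property. For every fixed $\beta\in(0,\kappa]$, 3SAT reduces in time $2^{O(\ell)}N^{O(1)}$ to projection games with $N^{O(1)}$ equally likely edges and $\ell=O(N^{B\beta})$. Satisfiable instances have value $1$, and unsatisfiable instances have value at most $N^{-\beta}$.

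Clone each right vertex once per incident edge, and send each query to a uniformly random clone. This preserves the value, since a labeling of the clones defines a random labeling of the original vertices. We may therefore assume that $v(e)$ is uniform on the set $\mathcal V$ of right vertices.

Let $1/\delta$ be an integer, and let $p\ge2\ell/\delta^2$ be prime. As in standard alphabet reduction, encode a label $b$ by the polynomial $Q_b(\sigma)=\sum_{i=1}^\ell b_i\sigma^i$ over $\mathbb F_p$. We leave the constant term free. For $\varphi:\mathbb F_p\to\mathbb F_p$, define

$$\operatorname{agr}(\varphi,b)=\max_{c\in\mathbb F_p}\Pr_\sigma[\varphi(\sigma)=Q_b(\sigma)+c].$$

Put $m=p|\mathcal V|$ and $d=pm$. Index the coordinates by $(v,\sigma,\zeta)\in\mathcal V\times\mathbb F_p^2$. The set $X$ contains the following points, with all choices of signs.

1. For each $(v,\sigma)$, the points $\sum_\zeta\pm\mathbf 1_{(v,\sigma,\zeta)}$.
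2. For each sequence of edges $e_1,\dots,e_p$ with a common left endpoint, and all functions $\varphi_1,\dots,\varphi_p$, the points
$$\frac1{pr}\sum_{j=1}^p\sum_\sigma\pm\mathbf 1_{(v(e_j),\sigma,\varphi_j(\sigma))},\qquad r=\max_a\sum_{j=1}^p\operatorname{agr}(\varphi_j,\pi_{e_j}(a)).$$

Here $r\ge1$, because every agreement is at least $1/p$. The set $X$ is centrally symmetric and spans $\mathbb R^d$. It can be written down in time polynomial in $|E|^p(2p)^{p^2}$. Its polar $K^\circ=\{y:y\cdot x\le1\text{ on }X\}$ is described by the corresponding inequalities

$$\sum_\zeta|y(v,\sigma,\zeta)|\le1, \tag{11}$$

$$\sum_j\mathbb E_\sigma|y(v(e_j),\sigma,\varphi_j(\sigma))|\le\max_a\sum_j\operatorname{agr}(\varphi_j,\pi_{e_j}(a)). \tag{12}$$

**Proposition 3.** *If the game has value $1$, then $V(X)\le(2d\sqrt{e/m})^d$. If it has value at most $\delta^2$, then $V(X)\ge\bigl(d/\sqrt{4\delta m}\bigr)^d$.*

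*Proof.* Suppose first that a labeling satisfies every edge, and let $b_v$ be its right labels. The $p$ sets

$$Z_c=\{(v,\sigma,Q_{b_v}(\sigma)+c):v\in\mathcal V,\ \sigma\in\mathbb F_p\}$$

partition the coordinates into classes of size $m$. Every sign vector supported on one class satisfies (11). It also satisfies (12), as we see by taking $a$ to be the label of the common left endpoint.

Place the rows of a matrix from (10) on each class. This gives $y_1,\dots,y_d\in K^\circ$ whose determinant is at least $(m/e)^{d/2}$ in absolute value. By symmetry, $|y_j\cdot x|\le1$ on $K$. Applying (2) to the functions $(1+y_j\cdot x)/(2d)$ proves the first claim.

Now suppose that the value is at most $\delta^2$, and fix $y\in K^\circ$. Let $\varphi_v(\sigma)$ maximize $|y(v,\sigma,\cdot)|$, and put

$$\bar y=\mathbb E_{v,\sigma}|y(v,\sigma,\varphi_v(\sigma))|.$$

By (11), $|y|^2\le m\bar y$. We will show that $\bar y\le4\delta$.

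Define the lists $\mathcal L_v=\{b:\operatorname{agr}(\varphi_v,b)\ge\delta\}$. Shifted polynomials of distinct labels agree in at most $\ell$ places. If a list contained $2/\delta$ labels, their agreement sets with $\varphi_v$ would cover at least

$$2p-\binom{2/\delta}2\ell>p$$

elements of $\mathbb F_p$. Hence $|\mathcal L_v|<2/\delta$.

For a left vertex $u$, let

$$q_u=\max_a\Pr[\pi_e(a)\in\mathcal L_{v(e)}\mid u].$$

Label each left vertex by a maximizer. Label each right vertex by a random member of its list, or arbitrarily if the list is empty. A random edge is then satisfied with probability at least $(\delta/2)\mathbb E_uq_u$. Therefore $\mathbb E_uq_u\le2\delta$.

Sample $u$ from its marginal distribution, and then sample $p$ independent edges at $u$. Apply (12) with $\varphi_j=\varphi_{v(e_j)}$, divide by $p$, and take expectations. Each $v(e_j)$ is uniform, so

$$\begin{aligned}\bar y&\le\delta+\mathbb E\max_a\frac1p\bigl|\{j:\pi_{e_j}(a)\in\mathcal L_{v(e_j)}\}\bigr|\\ &\le\delta+\mathbb E_uq_u+\sqrt{\frac{\ell\ln2}{2p}}\ \le\ 4\delta.\end{aligned}$$

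The second line uses Hoeffding's maximal inequality for $2^\ell$ empirical means, conditionally on $u$.

Thus $K^\circ$ lies in the ball of radius $\sqrt{4\delta m}$. By polarity, $K$ contains the ball of radius $1/\sqrt{4\delta m}$, and Lemma 1 applies. ∎

**Theorem 2.** *For every $\eta>0$, there is $c>0$ such that a polynomial-time algorithm with ratio $d^{cd}$ would solve 3SAT in time $2^{O(N^\eta)}$. This holds even if the algorithm handles only centrally symmetric data.*

*Proof.* Choose $\beta\le\kappa$ with $2(B+1)\beta<\eta$, and set $1/\delta=\lfloor N^{\beta/2}\rfloor$. Then $N^{-\beta}\le\delta^2$. By Bertrand's postulate, we can take $p=O(N^{(B+1)\beta})$. Constructing $X$ and running the algorithm takes time

$$2^{O(p^2\log N)}\le2^{O(N^\eta)}.$$

The dimension is at most $N^{B'}$ for some constant $B'$. The two bounds in Proposition 3 differ by a factor

$$(16e\delta)^{-d/2}=\Omega(N^{\beta/4})^d.$$

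For $c=\beta/(5B')$ and large $N$, this exceeds $d^{cd}$. The output therefore decides satisfiability. ∎

The reduction is deterministic, so it also turns a randomized approximation algorithm into a randomized algorithm for 3SAT. Together with Theorem 1, this gives our main conclusion.

**Corollary 1.** *Suppose that, for some $\eta>0$, 3SAT has no bounded-error algorithm of running time $2^{O(N^\eta)}$. Then the best ratio achievable in randomized polynomial time is $d^{\Theta(d)}$. Equivalently, the best achievable worst-case loss in log-likelihood is $\Theta(d\log d)$ per sample.*

Any positive $\eta$ suffices, so the Exponential Time Hypothesis is not needed.

### B. Hardness with Few Points

The instances above have many more points than dimensions. We next obtain almost the same bound with $n\le2d$.

We use the following theorem of Petrank [18]. For some $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. Call the latter graphs *far*.

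Given a graph, let $\Omega$ consist of the pairs $(e,a)$, where $e$ is an edge and $a$ is one of the six proper colorings of its endpoints. Let $L\subseteq\mathbb R^\Omega$ be the space of functions $f$ with two properties:

- the sum $\sum_af(e,a)$ does not depend on $e$;
- for each vertex $v$ and color $c$, the sum $\sum_{a:a(v)=c}f(e,a)$ is the same for all edges $e\ni v$.

The space $L$ contains the constants. For an integer $q\ge1$, regard $L^{\otimes q}$ as a space of functions on $\Omega^q$, equipped with the uniform measure. Put $\theta=6(1-\gamma/2)$.

**Lemma 4.** *If the graph is 3-colorable, then $\Omega^q$ has a partition into $6^q$ classes of equal size whose indicators lie in $L^{\otimes q}$. If the graph is far, then every nonnegative $f\in L^{\otimes q}$ satisfies $\mathbb Ef^2\le\theta^q(\mathbb Ef)^2$.*

*Proof.* The six permutations of a proper coloring partition $\Omega$, and their indicators lie in $L$. Taking products proves the first claim.

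For the second claim, start with $q=1$ and $f\ne0$. Scale $f$ so that each $f(e,\cdot)$ is a probability vector. Give each vertex a color of largest marginal probability. If $\max_af(e,a)>1/2$, then $e$ is properly colored. Hence at least a fraction $\gamma$ of the edges have $\sum_af(e,a)^2\le1/2$. This gives $\mathbb Ef^2\le(1-\gamma/2)/6$, while $\mathbb Ef=1/6$.

For general $q$, apply this bound in the first coordinate with the others fixed. The average of $f$ over the first coordinate is a nonnegative member of $L^{\otimes(q-1)}$, so induction completes the proof. ∎

Let $\dim L^{\otimes q}=d_0+1$. Gaussian elimination finds points $\omega_0,\dots,\omega_{d_0}\in\Omega^q$ and a basis $\psi_0,\dots,\psi_{d_0}$ for which $(\psi_i(\omega_j))$ is the identity matrix. In particular, $\sum_i\psi_i=1$. Define

$$b_\omega=(\psi_1(\omega),\dots,\psi_{d_0}(\omega)).$$

The functions $\omega\mapsto f(b_\omega)$, with $f$ affine, are exactly the members of $L^{\otimes q}$. Also, $b_{\omega_0}=0$ and $b_{\omega_i}=\mathbf 1_i$ for $i\ge1$.

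Let $G\ge1$ be the least integer bounding all coordinates of the $b_\omega$ in absolute value. Set

$$m=\lceil\log_2(4G(d_0+1))\rceil,\qquad D=m|\Omega|^q,\qquad d=d_0+D.$$

The data set is

$$X=\{(b_\omega,\pm\mathbf 1_{(\omega,k)}):\omega\in\Omega^q,\ 1\le k\le m\}\subset\mathbb R^{d_0}\times\mathbb R^D.$$

It is full-dimensional, has $2D\le2d$ points, and is computable in time $|\Omega|^{O(q)}$. Moreover, $2\cdot6^q\le D\le d\le2D$.

**Proposition 4.** *If the graph is 3-colorable, then $V(X)\le(64eD/6^q)^{D/2}$. If it is far, then $V(X)\ge(D/(2\theta^q))^{D/2}$.*

*Proof.* Write points as $(b,y)$. In the first case, Lemma 4 splits the $D$ coordinates of $y$ into blocks $y_c$ of size $s=D/6^q$. Let $\chi_c(b)$ be the affine function representing the indicator of class $c$. Let $H_1,\dots,H_s$ be the rows of a matrix of order $s$ from (10). Consider the $d$ functions

$$\frac{\chi_c(b)+H_j\cdot y_c}{4s}\qquad\text{and}\qquad\frac{b_i+G}{4G(d_0+1)}.$$

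They are nonnegative on $X$, and each of the two groups sums to at most $1/2$. Their gradient matrix is block triangular. Since $(4G(d_0+1))^{d_0}\le2^D$, formula (2) gives

$$V(X)\le2^D(4s)^D(e/s)^{D/2}=(64es)^{D/2}.$$

In the second case, write the barycentric coordinates of any enclosing simplex as $f_j(b)+g_j\cdot y$. Nonnegativity on $X$ means that $|g_j(\omega,k)|\le f_j(b_\omega)$. The numbers $\bar f_j=\mathbb E_\omega f_j(b_\omega)$ are nonnegative and sum to one.

Add the first column of $\Lambda$ to each of the next $d_0$ columns. Row $j$ becomes

$$(f_j(b_{\omega_0}),\dots,f_j(b_{\omega_{d_0}}),g_j).$$

By Lemma 4, its squared norm is at most $(|\Omega|^q+D)\theta^q\bar f_j^2\le2D\theta^q\bar f_j^2$. Hadamard's inequality and the AM–GM inequality yield

$$|\det\Lambda|\le\Bigl(\frac{2D\theta^q}{(d+1)^2}\Bigr)^{(d+1)/2}\le\Bigl(\frac{2\theta^q}D\Bigr)^{D/2}.$$

The last step uses $2\theta^q\le D\le d+1$. Now apply (3). ∎

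**Theorem 3.** *Consider only instances with $n\le2d$.*

1. *For every constant $C\ge1$, achieving the ratio $C^d$ is NP-hard.*
2. *For every $\eta>0$, there is $c>0$ such that a polynomial-time algorithm with ratio $d^{cd/\log\log d}$ for large $d$ would solve 3SAT in time $2^{O(N^\eta)}$.*

*Proof.* Since $128e<348$ and $D\ge d/2$, the bounds in Proposition 4 differ by at least

$$\bigl((1-\gamma/2)^{-q}/348\bigr)^{d/4}$$

once the base exceeds one. This is $2^{\Omega(qd)}$ for large $q$. A large constant $q$ proves the first claim.

For the second claim, take $q=\lceil N^{\eta/2}\rceil$. The total time is $N^{O(q)}\le2^{O(N^\eta)}$. From $6^q\le d\le N^{O(q)}$ we get $\log d/\log\log d=O(q/\eta)$. The gap therefore exceeds $d^{cd/\log\log d}$ when $c$ is small enough. ∎

## VI. Geometric Analysis

The largest simplex inside $K$ is determined, up to a factor $2^{O(d)}$ in volume, by the smallest ellipsoid around $K$ [8]. That ellipsoid solves a convex program with one constraint per data point. Our rounding step shows that the enclosing simplex is tied in the same way to the ellipsoid *inside* $K$.

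**Proposition 5.** *Suppose that the largest ellipsoid in $K$ has the volume of a ball of radius $r$. Then $(rd)^d\le V(X)\le(44rd)^d$.*

*Proof.* By affine invariance, assume that the ellipsoid is the unit ball. Lemma 1 gives the lower bound.

John's theorem [19] provides unit vectors $u_k$, with $u_k\cdot x\le1$ on $K$, and weights $c_k>0$ such that $\sum_kc_ku_k=0$ and $\sum_kc_ku_ku_k^\top=I$. Taking traces gives $\sum_kc_k=d$. The functions $(1-u_k\cdot x)/d$ with these weights form a certificate with $M=I/d^2$. Proposition 1 gives the upper bound. ∎

The program for the inner ellipsoid has one constraint per facet of $K$, and the facets are not part of the input. By Proposition 5, Theorems 1–3 also hold, with adjusted constants, for estimating the volume of this ellipsoid from $X$. The inscribed-ellipsoid criterion for matrix factorization [20] therefore faces the same worst-case barrier.

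## VII. Conclusion

We have determined the order of the best polynomial-time approximation to the minimum-volume enclosing simplex. If 3SAT requires randomized time $2^{N^{\Omega(1)}}$, the optimal ratio is $d^{\Theta(d)}$, in contrast to $2^{\Theta(d)}$ for the inscribed simplex. The upper bound improves from $d^{(1/2+o(1))d}$ to $d^{(1/4+o(1))d}$.

Two finer questions remain open. We do not know whether the constant $1/4$ is optimal. We also do not know whether the factor $\log\log d$ can be removed from the lower bound when the number of points is polynomial in $d$. The lower bounds concern arbitrary data and do not apply to samples drawn from the model.
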